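# Universality in Minimax Optimal Control with Polynomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the optimal controls of a minimax optimal control problem, and the measures in its maximum principle, can be when the data are polynomials. We construct one convex problem, with linear time-invariant dynamics, a scalar unknown parameter and one adjustable real coefficient, with the following property. Every nonempty weak\* closed convex set of controls with values in a given cube is, for some value of the coefficient, the set of minimizers, once uniquely determined auxiliary control components are deleted. With control-affine dynamics every nonempty weak\* closed set occurs in this way, and with rational data exactly the effectively closed ones occur. For a linear-quadratic problem with two unknown parameters and one adjustable coefficient, every probability measure on an interval is, up to a fixed factor, the restriction of a unique multiplier to an edge of the parameter square. In all these problems every parameter value is a worst case at the optimum. For analytic control-affine problems with one input and one parameter, we show that Sussmann's regularity theorem can fail only in that situation.

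**Key words.** optimal control, minimax problems, maximum principle, universality, dilation equations

**AMS subject classifications.** 49K35, 49N60, 39B22, 03D78

## 1. Introduction

This paper concerns the expressive power of minimax optimal control. The problem under study is

$$
(\mathrm P)\quad\begin{cases}\text{Minimize } J(u):=\max_{\alpha\in\mathcal A}g(x(1;\alpha),\alpha)\\ \text{over measurable } u:[0,1]\to\Omega, \text{ where, for each }\alpha\in\mathcal A,\\ \dot x(t;\alpha)=f(x(t;\alpha),u(t),\alpha)\ \text{ a.e.},\qquad x(0;\alpha)=x_0 .\end{cases}
$$

Here $\Omega$ and $\mathcal A$ are cubes and $f,g$ are smooth. We always require the trajectories, for all $u$ and $\alpha$, to exist on $[0,1]$ and to remain in one bounded set. Minimizers are understood to be global. We call (P) *polynomial* if $f$ and $g$ are polynomials, and *rational* if in addition their coefficients and $x_0$ are rational. It is *control-affine* if $f$ is affine in $u$.

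Write $G_u(\alpha):=g(x(1;\alpha),\alpha)$. Given a control $\bar u$ with trajectories $\bar x$, define costates by

$$-\dot p(t;\alpha)=f_x^T(\bar x(t;\alpha),\bar u(t),\alpha)\,p(t;\alpha),\qquad -p(1;\alpha)=g_x(\bar x(1;\alpha),\alpha).$$

A *multiplier* for $\bar u$ is a Borel probability measure $\Lambda$, supported in the active set $\{\alpha\mid G_{\bar u}(\alpha)=J(\bar u)\}$, such that $\bar u(t)$ maximizes

$$u\mapsto\int p(t;\alpha)\cdot f(\bar x(t;\alpha),u,\alpha)\,\Lambda(d\alpha)$$

over $\Omega$ for a.e. $t$. Vinter's minimax maximum principle [15, Proposition 5.1] says that every minimizer has a multiplier.

In [15] the parameter set may be any compact metric space and the data may be nonsmooth. This generality is used there to encode pathwise state constraints, by dynamics that stop at the unknown time $\alpha$. It is natural to ask what else a minimax problem can encode, and how much of this capacity remains when $\mathcal A$ is an interval and the data are polynomials.

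The answer is that it can encode every closed set of controls, provided auxiliary control components are allowed. One polynomial system with one adjustable number suffices (Theorem 3.3). For convex sets the dynamics can be linear, time-invariant and diagonal (Theorem 3.1). Without an adjustable number, computability is the only further restriction (Theorem 3.4). With two unknown parameters, the multiplier can also be prescribed freely on an edge of $\mathcal A$ (Theorem 3.2).

Earlier work on (P) has dealt mainly with necessary conditions, existence and approximation; see [16], [3], [15], [1], [13]. The closest result on the possible form of optimal controls is due to Sussmann [14], for single-input control-affine systems with no unknown parameter. He showed that no regularity theorem holds for $C^\infty$ data, whereas for analytic data one can always use controls that are analytic on an open dense set. We show that this distinction disappears once a scalar unknown parameter is present.

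Universality theorems in other subjects have served as models. Cooper, Král' and Martins [5] embed an arbitrary graphon in one determined by finitely many constraints. We borrow their idea of storing an object in the digits of a real number and decoding it with fixed constraints. Bournez and Pouly [4] give a fixed polynomial differential equation whose solutions approximate any continuous function; our representations are exact. Bolte, Lê, Pauwels and Vaiter [2] study the expressive power of finite dimensional bilevel programs, where polynomial data give only semialgebraic objects. Theorem 3.4 is in the spirit of Hochman's results in symbolic dynamics [8]. Our tools include dilation equations [6] and McCormick's inequalities for products [11]. The main new step is a decoder that consists entirely of *linear* relations between functions of one variable.

We end with notation. $\mathcal U_m$ is the set of measurable functions $[0,1]\to[0,1]^m$, modulo null sets, with the weak\* topology of $L^\infty$. It is compact, and is metrized by

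$$\rho(u,u'):=\max_{0\le t\le 1}\Big|\int_0^t(u-u')\,ds\Big| .$$

A subset of $\mathcal U_N$, $N\ge m$, is a *lift* of $S\subset\mathcal U_m$ if deleting all but the first $m$ components maps it bijectively onto $S$. The indicator of $E$ is $1_E$. For a compactly supported function $v$ we put $\hat v(\tau):=\int e^{\tau t}v(t)\,dt$, and similarly for measures. A *rational step function* has finitely many pieces, with rational endpoints and values.

For a control-affine problem, integration by parts and Gronwall's inequality give a constant $K$ such that

$$\|x(\cdot;\alpha,u)-x(\cdot;\alpha,u')\|_C\le K\rho(u,u')\quad\text{for all }\alpha,u,u'.\tag{1.1}$$

The minimizers of such a problem therefore form a nonempty closed set.

## 2. The case of finitely many active parameter values

Call $u$ an *equalizer* if $G_u$ is constant on $\mathcal A$. The following proposition shows where irregular behavior must be sought.

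**Proposition 2.1.** *Let $\mathcal A=\Omega=[0,1]$, and let (P) be control-affine with $f$ and $g$ real analytic. Suppose that the minimizer $\bar u$ is not an equalizer. Then every multiplier for $\bar u$ has finite support, and $\bar u$ is a weak\* limit of minimizers each of which is analytic on an open dense subset of $[0,1]$.*

*Proof.* The nonnegative analytic function $J(\bar u)-G_{\bar u}$ has finitely many zeros $\alpha_i\in[0,1]$, with multiplicities $r_i$. This gives the first assertion. Put $r=\sum r_i$ and $\Pi(\alpha)=\prod(\alpha-\alpha_i)^{r_i}$. For some $c>0$,

$$G_{\bar u}\le J(\bar u)-c|\Pi|\quad\text{on }[0,1].$$

Sussmann's theorem [14] concerns an analytic system $\dot X=F_0(X)+uF_1(X)$ with $u$ in a compact interval. It states that if a measurable control steers one point to another, then so does a control that is analytic on an open dense subset of its interval of definition. Apply it on each interval $[(j-1)/\nu,j/\nu]$ to the system satisfied by

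$$X(t)=\Big(t,\ \int_0^tu,\ \big(\partial_\alpha^kx(t;\alpha_i)\big)_{i,\;0\le k<r_i}\Big).$$

We obtain a control $u_\nu$, analytic on an open dense set, which gives the same values $X(j/\nu)$ as $\bar u$. Thus $\rho(u_\nu,\bar u)\le1/\nu$, and $G_{u_\nu}-G_{\bar u}$ vanishes to order at least $r_i$ at $\alpha_i$. By the remainder formula for Hermite interpolation,

$$|G_{u_\nu}-G_{\bar u}|\le \frac{1}{r!}\,\|\partial_\alpha^r(G_{u_\nu}-G_{\bar u})\|_C\,|\Pi| .$$

The $\alpha$-derivatives of $x$ up to order $r$ satisfy a control-affine system with bounded trajectories. By (1.1) the norm on the right is $O(1/\nu)$. Hence $G_{u_\nu}\le J(\bar u)$ for large $\nu$. □

## 3. Universality theorems

Consider first problems of the form

$$
(\mathrm P_\theta)\quad\begin{cases}\text{Minimize } \max_{\alpha\in[0,1]}\big|C(\alpha,\xi(1;\alpha))\,y(1;\alpha)\big|^2\ \text{ over } u\in\mathcal U_N,\\ \dot y=\alpha Dy+Bu+c,\qquad y(0)=0,\\ \dot\xi=\alpha(E_0+\theta E_1)\xi,\qquad \xi(0)=(1,\dots,1).\end{cases}
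$$

Here $B,c,D,E_0,E_1$ have rational entries, $D,E_0,E_1$ are diagonal, and $C$ is a matrix of polynomials with rational coefficients. The state $\xi$ is uncontrolled, so $J$ is convex.

**Theorem 3.1.** *For each $m\ge1$ the data $N,B,c,C,D,E_0,E_1$ can be chosen so that the following holds. For every nonempty closed convex $S\subset\mathcal U_m$ there is $\theta\in[0,1]$ such that $(\mathrm P_\theta)$ has minimum cost zero and its set of minimizers is a lift of $S$.*

In particular, every measurable function $[0,1]\to[0,1]$ is the first component of the unique minimizer of $(\mathrm P_\theta)$ for some $\theta$.

For multipliers we use the linear-quadratic problem

$$
(\mathrm L_\theta)\quad\begin{cases}\text{Minimize } \max_{\alpha\in[0,1]^2}\ c\cdot y(1;\alpha)+\int_0^1|u|^2dt\ \text{ over } u:[0,1]\to[-1,1]^{N'},\\ \dot y=A(\alpha_1,\theta)y+B(\alpha_2)u,\qquad y(0)=0,\end{cases}
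$$

in which the integral is regarded as an additional state. The matrix $A$ is affine in $(\alpha_1,\theta)$, the matrix $B$ is polynomial in $\alpha_2$, and all coefficients are rational.

**Theorem 3.2.** *The data $N',A,B,c$ and a constant $\lambda>0$ can be chosen so that the following holds. For every nonempty weak\* closed convex set $\mathcal M$ of Borel probability measures on $[0,1]$ there is $\theta\in[0,1]$ such that $\bar u=0$ is the unique minimizer of $(\mathrm L_\theta)$, and*

$$\Lambda\mapsto\lambda^{-1}\Lambda|_{[0,1]\times\{0\}}$$

*is a bijection from the set of its multipliers onto $\mathcal M$.*

When $\mathcal M$ is a singleton, the multiplier is unique and its restriction to an edge is prescribed. Its atomic, absolutely continuous and singular continuous parts on that edge are then subject to no condition other than their total mass.

The next theorem removes the convexity requirement on $S$.

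**Theorem 3.3.** *For each $m\ge 1$ there is a polynomial control-affine problem with $\mathcal A=[0,1]$ and $\Omega=[0,1]^N$, which is rational except for one coordinate $\theta\in[0,1]$ of $x_0$, with the following property. For every nonempty closed $S\subset\mathcal U_m$ there is a value of $\theta$ for which the minimum cost is zero and the set of minimizers is a lift of $S$. This value can be chosen as a Borel function of $S$, with respect to the Hausdorff metric.*

Finally we dispense with $\theta$. A set $S\subset\mathcal U_m$ is *effectively closed* if an algorithm lists open $\rho$-balls, with rational radii and rational step functions as centers, whose union is $\mathcal U_m\setminus S$.

**Theorem 3.4.** *For a nonempty set $S\subset\mathcal U_m$ the following are equivalent:*

(i) *$S$ is effectively closed;*

(ii) *the set of minimizers of some rational control-affine problem, with $\mathcal A=[0,1]$ and $\Omega=[0,1]^N$ for some $N$, is a lift of $S$.*

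## 4. Discussion

The mechanism behind these theorems is simple. The equation $\dot y=\alpha y+u$, run for all $\alpha$, computes a Laplace transform of $u$. A terminal cost that vanishes for all $\alpha$ can therefore impose a functional equation relating the values of $u$ at different times.

**Example 4.1.** Take $\mathcal A=\Omega=[0,1]$ and

$$\dot x_1=2\alpha x_1+u,\qquad \dot x_2=\alpha x_2+u,\qquad \dot x_3=\alpha x_3,\qquad x_0=(0,0,1),$$

$$g(x,\alpha)=\big(4\alpha^2x_1-\alpha^2(1+x_3)x_2-(x_3-1)^2\big)^2 .$$

Put $v(t)=u(1-t)$, extended by zero. Then $J(u)=0$ if and only if

$$4\alpha^2\hat v(2\alpha)=\alpha^2(1+e^\alpha)\hat v(\alpha)+(e^\alpha-1)^2\quad\text{for all }\alpha\in[0,1].$$

This is the transform of

$$v(t)=\min(t,1-t)\,1_{[0,1]}(t)+\tfrac12v(2t)+\tfrac12v(2t-1).$$

The right side is a contraction of $L^1$. Its fixed point is Takagi's function, which is symmetric about $1/2$, takes values in $[0,2/3]$, and is continuous and nowhere differentiable [10]. This function is therefore the unique minimizer. So equalizers must be excluded in Proposition 2.1.

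**Example 4.2.** Take $\mathcal A=[0,1]$, $\Omega=[-1,1]$, $y(0)=0$,

$$\dot y_1=\alpha y_1+u,\qquad \dot y_2=\tfrac{\alpha}{3}y_2+u,\qquad \dot y_3=\tfrac{\alpha+2}{3}y_3+u,$$

and the cost $(2y_1-y_2-y_3)(1)+\int u^2$. By Lemma 6.3 below, $\Lambda$ is a multiplier for $\bar u=0$ if and only if it is the average of its images under $\alpha\mapsto\alpha/3$ and $\alpha\mapsto(\alpha+2)/3$. Hence $\bar u=0$ is the unique minimizer, and its unique multiplier is the Cantor measure.

The hypotheses on $S$ cannot be weakened. Closedness is necessary by (1.1), and convexity is necessary in Theorem 3.1 because $J$ is convex.

The theorems describe what is possible, and make no claim about generic data. All the minimizers constructed are equalizers, and a perturbation of $g$ may destroy this property. In Theorems 3.1, 3.3 and 3.4 the cost is a sum of squares with minimum zero, so the costates vanish. There is no such degeneracy in Theorem 3.2, where the costates are nonzero and the averaged Hamiltonian is $-|u|^2$. We have not determined whether a version of Theorem 3.2 holds with a single unknown parameter.

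## 5. Special cases

The first consequence concerns problems with robust feasibility constraints, of the kind treated in [15, section 5].

**Proposition 5.1.** *For each $m\ge1$ there are a polynomial control-affine system, with $\mathcal A=[0,1]$ and $\Omega=[0,1]^N$, and a polynomial $\psi$ with the following property. For every lower semicontinuous $\Phi:\mathcal U_m\to[0,1]\cup\{+\infty\}$, $\Phi\not\equiv+\infty$, there is an initial state for which*

$$\Phi(u)=\min\big\{x_1(1;0)\ \big|\ v\in\mathcal U_N,\ (v_1,\dots,v_m)=u,\ \psi(x(1;\alpha),\alpha)\le0\ \text{for all }\alpha\in[0,1]\big\}$$

*for all $u\in\mathcal U_m$. Here $x$ is driven by $v$, and $\min\emptyset=+\infty$.*

*Proof.* Apply Theorem 3.3 to the closed set of pairs $(u,r)\in\mathcal U_{m+1}$ with $r$ constant and $r\ge\Phi(u)$. Let $\psi$ be the resulting terminal cost, and adjoin the state $\dot x_1=v_{m+1}$, $x_1(0)=0$. □

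For example, take any feasible problem of the type studied in [15], with control set $[0,1]^m$, an arbitrary compact parameter space and closed endpoint sets. Suppose that its terminal cost is bounded and continuous and that its endpoint maps are weak\* continuous. After rescaling, its worst case cost, set equal to $+\infty$ at infeasible controls, is such a $\Phi$. All these problems are thus instances of one polynomial problem with a scalar parameter.

**Proposition 5.2.** *There is a polynomial problem, with $\mathcal A=[0,1]$ and $\Omega$ a cube, which is rational except for one coordinate $\theta\in[0,1]$ of $x_0$, such that the set of $\theta$ for which a minimizer exists is not a Borel set.*

*Proof.* Take the problem of Theorem 3.3 with $m=1$, and add $\int u_1(1-u_1)\,dt$ to the cost by means of a new state. Let $\mathcal B\subset\mathcal U_1$ consist of the $\{0,1\}$-valued functions. It is dense, and it is a $G_\delta$ because it is the zero set of a nonnegative upper semicontinuous function. Its complement is also dense, so by Baire's theorem $\mathcal B$ is not an $F_\sigma$.

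Let $\theta(S)$ be the Borel choice in Theorem 3.3. For $\theta=\theta(S)$ the new infimum is zero, since the original cost is continuous and $\mathcal B$ is dense. It is attained if and only if $S\cap\mathcal B\neq\emptyset$. A theorem of Hurewicz [9, section 27.B] states that the compact sets meeting a given $G_\delta$ subset of a Polish space form a non-Borel family, unless that subset is an $F_\sigma$. So the set of $\theta$ in question has a non-Borel preimage under a Borel map. □

**Proposition 5.3.** *There is a rational control-affine problem with $\mathcal A=[0,1]$ which has minimizers, but none for which $t\mapsto\int_0^tu_1$ is a computable function.*

*Proof.* Take Kleene's infinite computable binary tree with no computable infinite path. Map each infinite path $(c_k)_{k\ge0}$ to $\sum c_k1_{(2^{-k-1},2^{-k}]}$. The image is nonempty and effectively closed, by fact (F3) of section 6.4. The path can be computed from the primitive of its image. Apply Theorem 3.4. □

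## 6. Proofs of Theorems 3.1–3.4

All four theorems rest on one proposition about functional equations. Throughout, functions on $[0,1]$ are extended by zero to $\mathbb R$, we put $v_0:=1_{[0,1]}$, and $\theta\in[0,1]$.

A *dilation system* in the unknowns $v_1,\dots,v_N\in\mathcal U_1$ is a finite list of equations

$$\sum_i c_i\,\Big(\frac{d}{dt}\Big)^{\epsilon_i}\Big[v_{k_i}\Big(\frac{t-b_i}{a_i}\Big)\Big]=0\tag{6.1}$$

between distributions on $\mathbb R$. Each sum is finite, $0\le k_i\le N$, $\epsilon_i\in\{0,1\}$, the numbers $c_i$ and $a_i>0$ are rational, and $b_i$ is an affine function of $\theta$ with rational coefficients. The left side has compact support, so its Laplace transform is entire and determines it. Thus (6.1) is equivalent to

$$R(\tau):=\sum_ic_ia_i(-\tau)^{\epsilon_i}e^{b_i\tau}\,\hat v_{k_i}(a_i\tau)=0\quad\text{for all }\tau\in[0,1].\tag{6.2}$$

By an *expression* we mean a sum as in (6.1) without derivatives. Indicators of bounded intervals with rational endpoints are expressions. For any expression $F$ there are a rational $M>0$ and a rational interval $T=[b,b+a]\supset[0,1]$ such that $|F|\le M1_T$ for all values of $\theta$ and of the unknowns. We use three abbreviations.

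**(A1) Signed unknowns.** An unknown on $[0,1]$ with values in $[-M,M]$ stands for $M(2v-v_0)$, with $v\in\mathcal U_1$.

**(A2) Inequalities.** The condition $F\ge0$ stands for $F(t)=Mv((t-b)/a)$, with a new unknown $v$. This unknown is determined by $F$.

**(A3) Products.** Let $\beta$ be an expression vanishing off $[0,1]$. Then $\beta F$ stands for a new unknown $P$ with values in $[-M,M]$, subject to

$$-M\beta\le P\le M\beta,\qquad -M(1_T-\beta)\le F-P\le M(1_T-\beta).$$

At points where $\beta(t)\in\{0,1\}$, these inequalities say exactly that $P(t)=\beta(t)F(t)$. Whenever we use (A3), we shall show that $\beta$ is $\{0,1\}$-valued.

**Proposition 6.1.** *For each $m\ge1$ there is a dilation system $\Sigma_\theta$ with the following property. For every nonempty closed convex $S\subset\mathcal U_m$ there is $\theta\in[0,1]$ such that the solution set of $\Sigma_\theta$ is a lift of $S$.*

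We need an approximation lemma. Put $I=[0.4,0.6]$ and $I_j=10^{-j}I$. For $w\in L^\infty[\frac12,1]$, extended by zero, define

$$\tilde w(t):=\sum_{k\ge0}2^{-k}w(2^kt),\qquad \ell_j(w):=10^{2j}\int_{I_j}\tilde w\,dt\quad(j\ge1).\tag{6.3}$$

Each $\ell_j$ is integration against a rational step function on $[\frac12,1]$, with which we identify it.

**Lemma 6.2.** *For every $h\in L^1[\frac12,1]$ and every integer $j_0\ge0$ there are an integer $q\ge1$ and numbers $\sigma_j\in\{0,1,-1\}$, $j>j_0$, finitely many of them nonzero, such that*

$$\Big\|h-q^{-1}\sum_{j>j_0}\sigma_j\ell_j\Big\|_{L^1}<1 .$$

*Proof.* Given $w$, define $\phi$ on $(0,\infty)$ by $\phi(t)=w(t)/t$ on $(\frac12,1]$ and $\phi(2t)=\phi(t)$. Then $\tilde w(t)=t\phi(t)$ on $(0,1]$. Set

$$\Gamma_r(w):=\int_Is\,\phi(2^{-r}s)\,ds=4^r\int_{2^{-r}I}t\,\phi(t)\,dt,\qquad r\in\mathbb R .$$

The map $r\mapsto\Gamma_r$ is $1$-periodic and continuous into $L^1[\frac12,1]$, and $\ell_j=\Gamma_{j\log_210}$.

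Suppose $\Gamma_r(w)=0$ for all $r$. For $k\in\mathbb Z$ and $\kappa=2\pi k/\ln2$, Fubini's theorem gives

$$0=\int_0^1\Gamma_r(w)e^{2\pi ikr}dr=\frac{0.6^{\,2+i\kappa}-0.4^{\,2+i\kappa}}{2+i\kappa}\int_0^1\phi(2^x)e^{-2\pi ikx}dx .$$

The fraction is nonzero, because the two powers have different moduli. So all Fourier coefficients of $\phi(2^x)$ vanish, and $w=0$. By the Hahn–Banach theorem the $\Gamma_r$ span a dense subspace of $L^1$.

Hence $h$ is within $1/2$ of a rational combination of the $\Gamma_r$. Allowing repetitions, write this combination as $q^{-1}\sum_l\pm\Gamma_{r_l}$. Since $\log_210$ is irrational, every tail of the sequence $j\log_210$ is dense modulo $1$. We may therefore replace the $\Gamma_{r_l}$ by functionals $\ell_{j_l}$ with distinct indices $j_l>j_0$, at a total error less than $1/2$. □

*Proof of Proposition 6.1.* We use only numbers $\theta=0.d_1d_2\ldots$ whose decimal digits lie in $\{0,1,2,3\}$. The system will read the digits as instructions: skip, add, subtract, and test.

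*Step 1: reading the digits.* Impose, for $i=1,2,3$,

$$\chi(t)=1_I(10t)+\chi(10t),\qquad e_i(t)=1_{[0.4,1]}(10t-i)+\sum_{d=0}^3e_i(10t-d),\tag{6.4}$$

$$\beta_i(t)=\chi(t)\,e_i(t+\theta).\tag{6.5}$$

The right sides in (6.4) are contractions of $L^1(\mathbb R)$, so each equation has exactly one solution. By substitution, $\chi$ is the indicator of $\bigcup_{j\ge1}I_j$. Likewise $e_i$ is the indicator of the set of $t\in[0,1)$ whose first decimal digit exceeding $3$ is immediately preceded by the digit $i$. In particular (A3) applies to (6.5).

If $t=10^{-j}s$ with $s\in I$ and $j\ge1$, then

$$t+\theta=0.d_1\ldots d_j+10^{-j}s',\qquad 0.4\le s'\le0.6+\tfrac13<1 .$$

The first digit of $t+\theta$ exceeding $3$ is therefore in position $j+1$, and it is preceded by $d_j$. Consequently

$$\beta_i=\sum_{j:\,d_j=i}1_{I_j}.$$

*Step 2: forming sums.* For $u=(v_1,\dots,v_m)\in\mathcal U_m$ put

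$$w_u(t):=\sum_{k=0}^mv_k\big((m+1)(2t-1)-k\big).$$

This function consists of $v_0,\dots,v_m$, compressed and placed side by side in $[\frac12,1]$. Impose

$$\tilde w(t)=w_u(t)+\tfrac12\tilde w(2t),\tag{6.6}$$

$$z(t)=(\beta_1\tilde w)(t)-(\beta_2\tilde w)(t)+\tfrac1{10}\,(z-\beta_3z)(10t),\tag{6.7}$$

where $z$ takes values in $[-2,2]$. Both right sides are contractions in the $L^\infty$ norm. The solution of (6.6) is the function $\tilde w$ of (6.3) with $w=w_u$, and it takes values in $[0,1]$. The solution of (6.7) satisfies $|z|\le10/9$ and vanishes off $\bigcup_{j\ge1}I_j$.

Put $Z_j=10^{2j}\int_{I_j}z$. Let $\sigma_j$ be $1$ if $d_j=1$, be $-1$ if $d_j=2$, and be $0$ otherwise. Integration of (6.7) over $I_j$ gives

$$Z_j=\sigma_j\ell_j(w_u)+\begin{cases}0&\text{if } j=1\text{ or }d_{j-1}=3,\\ Z_{j-1}&\text{otherwise.}\end{cases}\tag{6.8}$$

*Step 3: testing the sums.* With $W$ taking values in $[-2,2]$, impose

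$$\frac{d}{dt}W(t)=10\,(\beta_3z)(10t)-(\beta_3z)(t),\qquad W+2\chi\ge0 .\tag{6.9}$$

The only compactly supported solution of the equation is $W(t)=\int_t^{10t}\beta_3z$. It satisfies $|W|\le2$ and vanishes off $[0,0.06]$. The inequality is automatic on each $I_j$, $j\ge1$.

The rest of $(0,0.06]$ consists of the gaps $10^{-j}(0.06,0.4)$, $j\ge1$. For $t$ in the $j$th gap, the interval $[t,10t]$ contains $I_j$ and meets no other $I_k$. So $W(t)$ equals $10^{-2j}Z_j$ if $d_j=3$, and is zero otherwise. The inequality in (6.9) thus says that

$$Z_j\ge0\quad\text{whenever }d_j=3.$$

Let $\Sigma_\theta$ consist of (6.4)–(6.7) and (6.9). All its unknowns are determined by $u$ and $\theta$. Suppose that the digits of $\theta$ form the string

$$\omega_1\,3\,\omega_2\,3\,\omega_3\,3\ldots,$$

where the $\omega_i$ are finite, possibly empty, words in $0,1,2$. Let $L_i=\sum\sigma_j\ell_j$, the sum being over the positions occupied by $\omega_i$. By (6.8), the solution set of $\Sigma_\theta$ is a lift of

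$$\{u\in\mathcal U_m\mid L_i(w_u)\ge0\text{ for all }i\}.\tag{6.10}$$

*Step 4: choosing the digits.* Fix an enumeration $h_1,h_2,\ldots$ of the rational step functions on $[\frac12,1]$. Say that $S$ *passes* $h$ if $\int hw_u>1$ for all $u\in S$.

Choose the words successively. If $S$ does not pass $h_i$, let $\omega_i$ be empty. If it does, take the first pair $(\omega_i,q_i)$, in a fixed computable ordering of pairs of a word and a positive integer, such that

$$\|h_i-L_i/q_i\|_{L^1}<1 .\tag{6.11}$$

Such a pair exists by Lemma 6.2. Since $|w_u|\le1$, the set (6.10) contains $S$.

Now let $u^*\notin S$. By the separation theorem, some weak\* continuous affine functional is at least $2$ on $S$ and at most $-2$ at $u^*$. It has the form $u\mapsto\int hw_u$ with $h\in L^1$, the constant term being supplied by $v_0$. Choose $i$ with $\|h-h_i\|_{L^1}<1$. Then $S$ passes $h_i$, and $\int h_iw_{u^*}<-1$. By (6.11), $L_i(w_{u^*})<0$. Hence the set (6.10) equals $S$. □

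### 6.1. Proof of Theorem 3.1

Take the unknowns of $\Sigma_\theta$ as control components. For each term of each equation (6.1), introduce the states

$$\dot y_i=-\alpha a_iy_i+v_{k_i},\quad y_i(0)=0,\qquad\quad \dot\xi_i=\alpha(a_i+b_i)\xi_i,\quad\xi_i(0)=1 .$$

Then $\xi_i(1;\alpha)\,y_i(1;\alpha)=e^{b_i\alpha}\hat v_{k_i}(a_i\alpha)$, and so

$$R(\alpha)=\sum_ic_ia_i(-\alpha)^{\epsilon_i}\,\xi_i(1;\alpha)\,y_i(1;\alpha).$$

Let the terminal cost be the sum of the squares of these quantities, one for each equation. The resulting problem has the form $(\mathrm P_\theta)$. By (6.2), its cost vanishes exactly at the solutions of $\Sigma_\theta$. Proposition 6.1 completes the proof. □

### 6.2. Proof of Theorem 3.2

**Lemma 6.3.** *Consider the dynamics $\dot y=A(\alpha)y+B(\alpha)u$, $y(0)=0$, with $\Omega=[-1,1]^{N'}$ and cost $c\cdot y(1)+\int|u|^2$. Put $k_j(\tau,\alpha)=c\cdot e^{\tau A(\alpha)}B_j(\alpha)$, where $B_j$ is the $j$th column of $B$. A probability measure $\Lambda$ is a multiplier for $\bar u=0$ if and only if*

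$$\int k_j(\tau,\alpha)\,\Lambda(d\alpha)=0\quad\text{for all }\tau\in[0,1]\text{ and all }j.\tag{6.12}$$

*If such a measure exists, then $\bar u=0$ is the unique minimizer.*

*Proof.* At $\bar u=0$ every $\alpha$ is active, and the averaged Hamiltonian is

$$-\sum_ju_j\int k_j(1-t,\alpha)\,\Lambda(d\alpha)-|u|^2 .$$

It is maximized at $u=0$ exactly when its linear part vanishes. By continuity in $t$, this gives (6.12). If (6.12) holds, then $J(u)\ge\int G_u\,d\Lambda=\int|u|^2dt$, while $J(0)=0$. □

We are free to prescribe the $k_j$ to be any finite list of finite sums

$$\sum_iP_i(\alpha_2)\,\tau^{\epsilon_i}e^{\tau(a_i\alpha_1+b_i)}.$$

Here the $P_i$ are polynomials with rational coefficients and $a_i,b_i,\epsilon_i$ are as in (6.1), with $a_i=0$ also allowed. Indeed, it suffices to use one control component for each sum, and one Jordan block of size $1+\epsilon_i$ and eigenvalue $a_i\alpha_1+b_i$ for each term.

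Let $\Sigma_\theta$ be the system of Proposition 6.1 for $m=1$, with $N$ unknowns. Choose $2N+2$ distinct rational heights in $[0,1]$, one of them zero. As the first $k_j$ take a nonnegative polynomial in $\alpha_2$ that vanishes exactly at these heights. Then (6.12) confines $\Lambda$ to $2N+2$ horizontal segments. Regard its restrictions to them as measures

$$\Lambda_*,\quad\Lambda_0,\quad\Lambda_1,\dots,\Lambda_N,\quad\Lambda_1',\dots,\Lambda_N'$$

on $[0,1]$, with $\Lambda_*$ at height zero.

Lagrange interpolation polynomials in $\alpha_2$ select the individual segments. We can therefore choose the remaining $k_j$ so that (6.12) consists of

$$\tau\hat\Lambda_0(\tau)=(e^\tau-1)\hat\Lambda_0(0),\tag{6.13}$$

$$\hat\Lambda_k(\tau)+\hat\Lambda_k'(\tau)=\hat\Lambda_0(\tau)\qquad(1\le k\le N),\tag{6.14}$$

$$\tau\hat\Lambda_1(\tau)=e^\tau\hat\Lambda_0(0)-\hat\Lambda_*(\tau),\tag{6.15}$$

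together with the equations (6.2) of $\Sigma_\theta$, with $\hat\Lambda_k$ in place of $\hat v_k$ for $0\le k\le N$.

Put $\lambda=\hat\Lambda_0(0)$. Evaluating (6.14) and (6.15) at $\tau=0$ shows that the total mass is $(N+2)\lambda$. Thus $\lambda=1/(N+2)$. Equation (6.13) says that $\Lambda_0=\lambda\,dt$. Since the measures are nonnegative, (6.14) then says that

$$\Lambda_k=\lambda v_k\,dt,\qquad\Lambda_k'=\lambda(1-v_k)\,dt\qquad\text{for some }v_k\in\mathcal U_1 .$$

The equations (6.2) say that $(v_1,\dots,v_N)$ solves $\Sigma_\theta$.

For a probability measure $\mu$ on $[0,1]$, let $F_\mu(t)=\mu([0,t])$ for $0\le t\le1$. Then $\tau\hat F_\mu(\tau)=e^\tau-\hat\mu(\tau)$. So (6.15) says that $v_1=F_\mu$ with $\mu=\Lambda_*/\lambda$.

The map $\mu\mapsto F_\mu\in\mathcal U_1$ is continuous, affine and injective. Hence $S=\{F_\mu\mid\mu\in\mathcal M\}$ is nonempty, closed and convex. Choose $\theta$ for this $S$ by Proposition 6.1. Each $\mu\in\mathcal M$ then determines exactly one solution of $\Sigma_\theta$ with $v_1=F_\mu$, and therefore exactly one multiplier with $\Lambda_*=\lambda\mu$. There are no other multipliers. Uniqueness of the minimizer follows from Lemma 6.3. □

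### 6.3. Proof of Theorem 3.3

Define

$$Q(u,u')=\frac1m\int_0^1\Big(\int_0^tu\Big)\cdot\Big(\int_0^tu'\Big)\,dt,\qquad Q(u)=Q(u,u).$$

This form is positive definite. On $\mathcal U_m$ the function $Q$ is continuous, with values in $[0,1]$. Identifying numbers with constant functions, put

$$S^\sharp=\overline{\mathrm{co}}\,\{(u,Q(u))\mid u\in S\}\subset\mathcal U_{m+1}.$$

The last component of every element of $S^\sharp$ is constant. We claim that

$$\{(u,r)\in S^\sharp\mid r=Q(u)\}=\{(u,Q(u))\mid u\in S\}.\tag{6.16}$$

One inclusion is clear. For the other, let $(u,r)\in S^\sharp$ with $u\notin S$. The continuous affine functional

$$(u',r')\mapsto\int_0^1r'\,dt-2Q(u',u)+Q(u)$$

takes the value $Q(u'-u)$ at $(u',Q(u'))$. Since $S$ is compact and does not contain $u$, the functional has a positive lower bound on $S^\sharp$. Evaluating it at $(u,r)$ gives $r>Q(u)$. This proves (6.16).

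Now take $(\mathrm P_\theta)$ for $m+1$ components $(u,r)$, with $\theta$ chosen for $S^\sharp$ as in Step 4. Adjoin states that compute $\int_0^tu$, $Q(u)$ and $\int_0^1r$, and add $(\int_0^1r-Q(u))^2$ to the terminal cost. Regard $\theta$ as a state with $\dot\theta=0$. The problem is polynomial and control-affine. By (6.16), its controls of zero cost form a lift of $S$.

Finally, $S^\sharp$ passes $h$ if and only if

$$\int h\,w_{(u,Q(u))}\,dt>1\quad\text{for all }u\in S.\tag{6.17}$$

This is an open condition on the compact set $S$. Each digit of $\theta$ is determined by finitely many such conditions, so $\theta$ is a Borel function of $S$. □

### 6.4. Proof of Theorem 3.4

The space $(\mathcal U_N,\rho)$ is computably compact, since finite $\varepsilon$-nets of rational step functions can be written down explicitly. We use three standard facts about computably compact metric spaces; see [7].

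**(F1)** If $S$ is effectively closed and $(F_i)$ is a uniformly computable sequence of real functions, then the indices $i$ such that $F_i>0$ on $S$ can be listed by an algorithm.

**(F2)** A computable real function has a computable minimum value, and hence an effectively closed set of minimizers.

**(F3)** A computable map between such spaces takes effectively closed sets to effectively closed sets.

*(ii) implies (i).* The function $G_u(\alpha)$ is Lipschitz in $\alpha$ and, by (1.1), in $u$. For rational $\alpha$ and a rational step function $u$, Euler's method evaluates it to any prescribed accuracy. So $J$ is computable. Apply (F2) and (F3).

*(i) implies (ii).* By (6.17) and (F1), an algorithm lists the infinitely many step functions passed by $S^\sharp$. Use this list as the sequence $(h_i)$ in Step 4; the argument there needs only the functions that are passed. Condition (6.11) is decidable, because it involves only rational step functions. We obtain a number $\theta^*$ with a computable sequence of digits, for which the problem of section 6.3 has minimum zero and a lift of $S$ as its set of minimizers. It remains to produce $\theta^*$ from rational data.

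By Minsky's theorem on counter machines [12], there is a deterministic machine, with finitely many states and finitely many counters $n_l\in\{0,1,2,\dots\}$, which runs forever and prints the digits of $\theta^*$ in order. At each step, its state and the set of counters equal to zero determine:

- the next state;
- a change of $0$ or $\pm1$ in each counter;
- the digit printed, if any.

Describe the machine after $k$ steps by a vector $X_k$ with entries in $[0,1]$. The entries are the indicators $s_i$ of the states, the numbers $r_l=2^{-n_l}$, and the numbers $\underline\theta=0.d_1\ldots d_j$ and $\delta=10^{-j}$, where $j$ digits have been printed so far. Let $\zeta_l$ be $1$ if $n_l=0$, and $0$ otherwise. Then

$$X_{k+1}=\sum_\iota\gamma_\iota T_\iota X_k .$$

Here $\iota$ ranges over the pairs consisting of a state and a set of counters. The matrix $T_\iota$ is rational. The coefficient $\gamma_\iota$ is the product of one $s_i$ and, for each $l$, one of $\zeta_l$ and $1-\zeta_l$.

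We store step $k$ on the interval $\Delta_k=(2^{-k-1},2^{-k}]$. Introduce unknown functions $X,\zeta_l,\eta,Y_l,\vartheta$, all of whose components lie in $\mathcal U_1$. The components of $X$ keep the names $s_i,r_l,\underline\theta,\delta$. Impose

$$X(t)=X_0\,1_{[1/2,1]}(t)+\sum_\iota(\gamma_\iota T_\iota X)(2t),\qquad 2r_l\le v_0+\zeta_l,\tag{6.18}$$

$$\eta(t)=1_{[1/2,3/4]}(t)+\eta(2t),\qquad\frac{d}{dt}Y_l=2\eta\,(v_0-r_l)-(v_0-r_l),\tag{6.19}$$

$$\vartheta(t)=\vartheta(2t)+\vartheta(2t-1),\qquad\underline\theta\le\vartheta\le\underline\theta+\delta .\tag{6.20}$$

The products are formed by (A3), one factor at a time, with $v_0-\zeta_l$ in place of $1-\zeta_l$. These relations form a dilation system that does not involve $\theta$. Add to it the nonlinear conditions

$$\int_0^1\zeta_lY_l\,dt=0.\tag{6.21}$$

We claim that (6.18)–(6.21) have exactly one solution, and that in it $\vartheta\equiv\theta^*$ on $[0,1]$.

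Consider any solution. By (6.19), $\eta$ is the indicator of the union of the left halves of the $\Delta_k$. Also $Y_l$ is continuous on $\mathbb R$, so $Y_l(1)=0$. Suppose that $X=X_k$ on $\Delta_k$ and $Y_l(2^{-k})=0$ for all $l$; this holds for $k=0$. Then

$$Y_l(t)=(1-r_l)\,\mathrm{dist}(t,\partial\Delta_k)\quad\text{on }\Delta_k,$$

and in particular $Y_l(2^{-k-1})=0$. If $n_l=0$, then $r_l=1$, and (6.18) gives $\zeta_l=1$ on $\Delta_k$. If $n_l>0$, then $Y_l>0$ in the interior of $\Delta_k$. Since $\zeta_lY_l\ge0$ everywhere, (6.21) gives $\zeta_l=0$ on $\Delta_k$.

All the factors of $\gamma_\iota$ thus take their correct values, $0$ or $1$, on $\Delta_k$. The products are exact there, and (6.18) gives $X=X_{k+1}$ on $\Delta_{k+1}$. This completes the induction.

By (6.20), $\vartheta(t)=\vartheta(2^{-k}t)$ for a.e. $t\in[0,1]$ and all $k$. The two bounds in (6.20) tend to $\theta^*$ as the argument tends to zero. Hence $\vartheta\equiv\theta^*$. Conversely, the functions just described satisfy (6.18)–(6.21). The claim is proved.

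Realize (6.18)–(6.20) by rational dynamics and a sum of squares, as in section 6.1. On $[0,1]$, the right side of the equation for $Y_l$ is an affine function of the current control values, because the product in it is itself a control component. Adjoin a state $\tilde Y_l$ with this derivative, and a state with derivative $\zeta_l\tilde Y_l$, both starting at zero. Add the square of the final value of the latter state to the cost. When (6.19) holds we have $\tilde Y_l=Y_l$, so this term enforces (6.21).

Combine these dynamics with those of section 6.3, replacing $\theta$ in the equation for $\xi$ by the control component $\vartheta(t)$, and add the two terminal costs. The resulting problem is rational and control-affine, and its trajectories are bounded. Its cost vanishes exactly when the new control components form the unique solution of (6.18)–(6.21) and the old ones minimize the problem of section 6.3 with $\theta=\theta^*$. Its set of minimizers is therefore a lift of $S$. □
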